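# Minimal integrated variance for Mercer kernels with polynomial eigenfunctions: how optimal designs depart from Gauss quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, asymptotically, the smallest integrated posterior variance (IVAR) that $N$ exact observations of a Gaussian process can achieve. We consider univariate Mercer kernels whose eigenfunctions are orthogonal polynomials and whose eigenvalues satisfy $\lambda_{n+1}/\lambda_n\to t\in(0,1)$. The results cover the Mehler kernel, and the squared exponential kernel with Gaussian inputs. First, we prove that the minimal IVAR is asymptotic to $\lambda_N\big(\sum_{n\ge0}t^{n(n+1)/2}\big)^2$. The constant is the same for Gaussian, gamma and beta inputs, and it exceeds the Karhunen–Loève bound by a factor below $\pi/2$. Second, we identify the limiting nodal polynomial of every asymptotically optimal design, and we approach the minimum by rescaling the last few entries of a Jacobi matrix. Finally, we show that Gauss nodes are asymptotically optimal in the worst case but never for IVAR. For the Mehler kernel, optimal points are Gauss–Hermite nodes moved outward by an explicit fraction of their spacing, always less than one eighth.

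## 1. Introduction

A surrogate for an expensive simulation must be built from few evaluations, so their placement matters. Pseudospectral approximation places them at Gauss quadrature nodes, which preserve the orthogonality of a polynomial basis. In Gaussian process (GP) regression, a standard choice is to minimize the integrated posterior variance, or IVAR [14].

Gorodetsky and Marzouk [9] connected the two approaches through kernels whose eigenfunctions are the pseudospectral basis. In their experiments, IVAR designs give up discrete orthogonality and can gain accuracy by doing so. This suggests a question. Gauss nodes are the zeros of the $N$th eigenfunction. *Of which polynomial are IVAR-optimal points the zeros, and how much variance do they leave?*

We answer both parts as $N\to\infty$. First, we find the exact constant in the minimal IVAR, taken over all designs. Second, we find the eigenfunction expansion of the optimal nodal polynomial. Both depend only on the decay ratio of the eigenvalues. Third, we use these results to measure the gap between optimal designs and Gauss nodes, in variance and in position.

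Sharp constants for optimal designs are classical for processes of finite smoothness, following Sacks and Ylvisaker; see [13]. Less is known under geometric decay. Take $\lambda_n=t^n$. The lower bound of Micchelli and Wahba [12] is the eigenvalue tail $t^N/(1-t)$. The volume sampling identity of Belhadji, Bardenet and Chainais [2] gives the upper bound $(N+1)t^N/(1-t^{N+1})$, which is larger by a factor of order $N$. The sampling theorem of [5] multiplies the number of points by a constant, which changes the base of the exponential. The correct base can be recovered [11, Example 3.26], and bounds matching up to subexponential factors are known for related kernels on an interval [10]. Our result removes the factor $N$, improves the lower bound, and makes the two bounds meet. To our knowledge, neither the constant nor the optimal nodal polynomial was known.

Several ideas in the proofs are borrowed. The nodal polynomial is a standard test function for lower bounds, as in [10]. Passing to a constant-coefficient limit of a recurrence is the method of right limits [15]. We solve the limiting problem by Szegő's argument with outer functions and geometric means [16]. Its closest relatives are optimal sampling and minimal Blaschke products in Hardy spaces [6, 1], where functions factor exactly; for our kernels such a factorization appears only in the limit. The construction uses modified Jacobi matrices [17] and their Jost functions [4]. Nodes described by a phase function also appear in recent work on a different extremal problem, for Lagrange interpolation [7].

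Section 2 describes the kernels. Section 3 gives the minimal IVAR and the designs that approach it. Section 4 compares these designs with Gauss quadrature. The proofs are in the appendices.

## 2. Gaussian process regression

### 2.1. Mercer kernels with polynomial eigenfunctions

Let $\mu$ be a probability measure on $\mathbb R$ with infinite support and finite moments, and let $\|\cdot\|$ be the norm of $L^2_\mu$. Its orthonormal polynomials $\phi_0,\phi_1,\dots$ satisfy

$$x\phi_n=a_{n+1}\phi_{n+1}+b_n\phi_n+a_n\phi_{n-1},\qquad a_n>0. \tag{1}$$

The Jacobi matrix $\mathbf J_N$ has diagonal $b_0,\dots,b_{N-1}$ and off-diagonal $a_1,\dots,a_{N-1}$. Its eigenvalues are the zeros of $\phi_N$, that is, the Gauss nodes [8]. Let $Z_N$ be their convex hull. These intervals increase with $N$ and lie in the interior of the convex hull of $\operatorname{supp}\mu$. Put $y_N(x)=(x-b_N)/a_N$.

We study the centered GP with covariance $K(x,x')=\sum_{n\ge0}\lambda_n\phi_n(x)\phi_n(x')$. Two assumptions are in force throughout.

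* **(A1)** $a_{n+1}/a_n\to1$, $\ (b_{n+1}-b_n)/a_n\to0$, and $\limsup_n\max_{Z_n}|y_n|\le2$.
* **(A2)** $\lambda_n>0$ and $\lambda_{n+1}/\lambda_n\to t\in(0,1)$.

Assumption (A1) holds for Hermite and Laguerre polynomials, by their explicit coefficients, Gershgorin's theorem and the positivity of the Laguerre zeros. It also holds for every measure on $[-1,1]$ with an almost everywhere positive density, since Rakhmanov's theorem then gives $a_n\to1/2$ and $b_n\to0$ [15]. By (A2), we may fix $s\in(t,1)$ and $C$ with

$$\lambda_{n+k}/\lambda_n\le Cs^k\qquad(n,k\ge0). \tag{2}$$

The Mehler kernel is the case $\mu=\mathcal N(0,1)$, $\lambda_n=t^n$. The squared exponential kernel $\exp(-(x-x')^2/2l^2)$ with standard Gaussian inputs reduces to it. Indeed, if $l^2=(1-t)^2/t$, Mehler's formula shows that its IVAR at a design $\mathbf x$ is $1-t$ times the Mehler IVAR at $\sqrt{(1+t)/(1-t)}\,\mathbf x$.

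### 2.2. Design criteria

The set $\mathcal X=\{x:K(x,x)<\infty\}$ has full $\mu$-measure. It contains every $Z_n$, by Lemma B.1. The reproducing kernel Hilbert space $H$ on $\mathcal X$ consists of the series $f=\sum f_n\phi_n$ with $\|f\|_H^2=\sum f_n^2/\lambda_n<\infty$.

A *design* $\mathbf x$ is a set of $N$ distinct points of $\mathcal X$, observed without noise. The posterior covariance is the reproducing kernel of $H_{\mathbf x}=\{f\in H:f|_{\mathbf x}=0\}$. Let $c(x\mid\mathbf x)$ be the posterior variance and $(e_i)$ any orthonormal basis of $H_{\mathbf x}$. We consider

$$V(\mathbf x)=\int c(x\mid\mathbf x)\,d\mu(x)=\sum_i\|e_i\|^2,\qquad W(\mathbf x)=\sup_{0\ne f\in H_{\mathbf x}}\frac{\|f\|^2}{\|f\|_H^2}.$$

Here $V$ is the IVAR, and $W\le V$ is the squared worst-case $L^2_\mu$ error of the posterior mean over the unit ball of $H$. Write $V_N^*$ and $W_N^*$ for their infima over $N$-point designs. A sequence $\mathbf x_N$ is *asymptotically IVAR-optimal* if $V(\mathbf x_N)/V_N^*\to1$.

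Each design is the zero set of a unique nodal polynomial

$$\omega_{\mathbf x}=\phi_N+c_1\phi_{N-1}+\dots+c_N\phi_0 .$$

We call $\Omega_{\mathbf x}(\zeta)=1+c_1\zeta+\dots+c_N\zeta^N$ the *symbol* of the design. Gauss nodes have symbol $1$. We regard symbols as elements of the Hardy space $H^2$ of real power series with square-summable coefficients.

## 3. Integrated variance experimental design

### 3.1. The minimal IVAR

Recall Gauss's identity [3]

$$\psi(t):=\sum_{n\ge0}t^{n(n+1)/2}=\prod_{n\ge1}\frac{1-t^{2n}}{1-t^{2n-1}}, \tag{3}$$

and define

$$\Omega_t(\zeta)=\exp\Big(-\sum_{n\ge1}\frac{t^n\zeta^{2n}}{n(1+t^n)^2}\Big)=\prod_{j\ge1}(1-t^j\zeta^2)^{(-1)^{j-1}j}. \tag{4}$$

This function is analytic and has no zeros in $|\zeta|<t^{-1/2}$. Our main result is the following. It is proved, with the other theorems, in Appendix C.

**Theorem 1.** *The minimal IVAR satisfies*

$$\lim_{N\to\infty}\frac{V_N^*}{\lambda_N}=\psi(t)^2 .$$

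*For every asymptotically IVAR-optimal sequence of designs, $\Omega_{\mathbf x_N}\to\Omega_t$ in $H^2$.*

Thus, up to an error tending to zero in $L^2_\mu$, the optimal nodal polynomial is

$$\phi_N-\frac{t}{(1+t)^2}\,\phi_{N-2}+\cdots,$$

with the Taylor coefficients of $\Omega_t$.

The theorem also gives the cost of observing point values in place of the first $N$ Karhunen–Loève coefficients. With $t=e^{-\beta}$, identity (3) yields

$$\lim_{N\to\infty}\frac{V_N^*}{\sum_{n\ge N}\lambda_n}=(1-t)\psi(t)^2=\prod_{n\ge1}\Big(1-\frac{\sinh^2(\beta/2)}{\sinh^2(n\beta)}\Big)^{-1}.$$

As $t\uparrow1$, the $n$th factor increases to $(1-1/(4n^2))^{-1}$, the $n$th factor of Wallis's product. The cost therefore increases from $1$ to $\pi/2$ as $t$ runs from $0$ to $1$.

### 3.2. Designs from a modified Jacobi matrix

The minimum can be approached without numerical optimization. Given positive numbers $\alpha_1,\dots,\alpha_r$, let $\mathbf J_N^\alpha$ be the symmetric matrix obtained from $\mathbf J_N$ by replacing $a_{N-j}$ with $\alpha_ja_{N-j}$ for $1\le j\le r$.

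**Theorem 2.** *For every $\varepsilon>0$ there are $r$ and $\alpha_1,\dots,\alpha_r$, depending only on $t$ and $\varepsilon$, with the following property. For all large $N$, the eigenvalues of $\mathbf J_N^\alpha$ form a design in the interior of the convex hull of $\operatorname{supp}\mu$, and its IVAR is at most $(1+\varepsilon)V_N^*$.*

To obtain the multipliers, take a Taylor polynomial $\Omega$ of $\Omega_t$. The $\alpha_j$ are the recurrence coefficients of the measure $\sin^2\theta\,|\Omega(e^{i\theta})|^{-2}d\theta$ in the variable $2\cos\theta$. For example, the quadratic Taylor polynomial changes a single off-diagonal coefficient, with $\alpha_1^2=1+t/(1+t)^2$.

When $\operatorname{supp}\mu$ is an interval, Theorem 2 shows that confining the design to it does not change the limit in Theorem 1.

## 4. Comparisons with Gauss quadrature

### 4.1. Average and worst-case errors

Let $\mathbf g_N$ denote the Gauss nodes. The pseudospectral approximation $\hat f_N$ built from these nodes and $\phi_0,\dots,\phi_{N-1}$ is the polynomial interpolant.

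**Theorem 3.** *For $f$ drawn from the prior,*

$$\frac{V(\mathbf g_N)}{\lambda_N}\to G(t):=1+2\sum_{k\ge1}\frac{t^k}{1+t^{2k}},\qquad \frac{\mathbb E\|f-\hat f_N\|^2}{\lambda_N}\to\frac{1+t}{1-t},$$

*and $G(t)>\psi(t)^2$. In the worst case, $W(\mathbf g_N)\sim W_N^*\sim\lambda_N$. Every sequence of designs with $W(\mathbf x_N)\sim W_N^*$ satisfies $\Omega_{\mathbf x_N}\to1$ in $H^2$.*

Since $\Omega_t\ne1$, no sequence of designs is asymptotically optimal for both criteria. Table 1 lists the average-case constants.

| $t$ | Eigenvalue tail | GP, optimal design | GP, Gauss nodes | Pseudospectral |
|---|---|---|---|---|
| 0.2 | 1.250 | 1.459 | 1.484 | 1.500 |
| 0.5 | 2.000 | 2.695 | 2.766 | 3.000 |
| 0.8 | 5.000 | 7.443 | 7.539 | 9.000 |

*Table 1. Limits of the mean squared error divided by $\lambda_N$.*

Numerical evaluation of the two series puts the maximum of $G/\psi^2$ at about $1.027$, near $t=0.42$. Gorodetsky and Marzouk report a much larger gain from IVAR design, for one target function at $N=20$ and $t=0.8$. Theorems 1 and 3 show that a gain of that size does not occur on average over the prior when $N$ is large.

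### 4.2. Loss of orthogonality and displacement of the nodes

Although the gain is small, it forces a loss of discrete orthogonality.

**Corollary 4.** *Let $\mathbf x_N$ be asymptotically IVAR-optimal. If a quadrature rule on $\mathbf x_N$ reproduces all inner products among $\phi_0,\dots,\phi_{\ell_N-1}$, then $N-\ell_N\to\infty$.*

*Proof.* The rule is exact to degree $2\ell_N-2$. Hence $c_j=\int\omega_{\mathbf x_N}\phi_{N-j}\,d\mu=0$ for $j\ge2(N-\ell_N)+2$. If $N-\ell_N$ were bounded along a subsequence, Theorem 1 would make $\Omega_t$ a polynomial. But the product in (4) has a pole at $\zeta=1/t$. ∎

For Gaussian inputs we can locate the points themselves. Write the Gauss–Hermite nodes as $\xi_i=2\sqrt N\cos\theta_i$ with $\theta_i\in(0,\pi)$. Their local spacing is asymptotically $h_i=\pi/(\sqrt N\sin\theta_i)$. Define

$$\delta_t(\theta)=\frac1\pi\sum_{n\ge1}\frac{t^n\sin2n\theta}{n(1+t^n)^2}.$$

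**Theorem 5.** *Let $\mu=\mathcal N(0,1)$, let $\mathbf x_N$ be asymptotically IVAR-optimal, and let $\varepsilon>0$. For all but $o(N)$ indices $i$, the design has a point within $\varepsilon h_i$ of*

$$\xi_i+\delta_t(\theta_i)\,h_i .$$

*Moreover, $\delta_t(\pi-\theta)=-\delta_t(\theta)$, and $0<\delta_t<1/8$ on $(0,\pi/2)$.*

## 5. Conclusion

For the kernels studied here, a single number, the eigenvalue ratio $t$, determines both the constant in the minimal IVAR and the limiting symbol of optimal designs. Gauss nodes solve the worst-case design problem asymptotically. The average-case problem is solved by an explicit perturbation of them.

These results are univariate and noise-free, and they give no rate of convergence in $N$. Product kernels in several dimensions, and eigenvalues with $\lambda_{n+1}/\lambda_n\to1$, are natural next cases.

## Appendix A. The limiting problem

Put $\rho=\sqrt t$ and $y=\zeta+\zeta^{-1}$. Write $\langle g\rangle$ for the mean of $g$ over $\theta\in[0,2\pi]$. For a real Laurent series $F=\sum F_j\zeta^j$, set

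$$\|F\|_{\mathbb T}^2=\sum F_j^2=\langle|F(e^{i\theta})|^2\rangle,\qquad \|F\|_\rho^2=\sum t^jF_j^2=\langle|F(\rho e^{i\theta})|^2\rangle .$$

Define $\sigma_N$ linearly by $\sigma_N\phi_n=\zeta^{N-n}$, so that $\|\sigma_Nf\|_{\mathbb T}=\|f\|$. For polynomials $f_N$ of degree at most $N+d$, with $d$ fixed, write $f_N\rightharpoonup F$ if $\|f_N\|$ is bounded and $\sigma_Nf_N\to F$ coefficientwise. We allow $N$ to run through a subsequence.

**Lemma A.1.** *If $f_N\rightharpoonup F$, then*

1. *$p(y_N)f_N\rightharpoonup p(y)F$ for every real polynomial $p$;*
2. *$\lambda_N\|f_N\|_H^2\to\|F\|_\rho^2$;*
3. *$\liminf\|f_N\|\ge\|F\|_{\mathbb T}$.*

*Proof.* For part 1 it suffices to take $p(y)=y$. The coefficients converge by (1) and (A1). The $(N+d+2)$-point Gauss rule integrates $f_N^2$ and $(y_Nf_N)^2$ exactly, and $y_N$ is uniformly bounded on $Z_{N+d+2}$. Hence $\|y_Nf_N\|$ is bounded.

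For part 2, the squared coefficient of $\zeta^j$ enters with weight $\lambda_N/\lambda_{N-j}\to t^j$. The coefficients are uniformly bounded, so (2) permits dominated convergence. Part 3 is Fatou's lemma. ∎

For $0\ne\Omega\in H^2$, let $\mathcal M_\Omega=\{\Omega\,p(y):p\text{ a real polynomial}\}$. Choose $p_i$ of degree $i$ so that the $\Omega p_i(y)$ are orthonormal for $\|\cdot\|_\rho$. The limiting IVAR is

$$\mathcal V(\Omega)=\sum_{i\ge0}\|\Omega\,p_i(y)\|_{\mathbb T}^2 .$$

**Lemma A.2.** *Suppose $W(\mathbf x_N)/\lambda_N$ is bounded. Along a subsequence there are $d_N>0$, $\Delta\ge0$, and $\Omega\in H^2$ with $\|\Omega\|_\rho=1$, such that $d_N\omega_{\mathbf x_N}\rightharpoonup\Omega$ and*

$$\lim\|d_N\omega_{\mathbf x_N}\|^2=\|\Omega\|_{\mathbb T}^2+\Delta\le\liminf\frac{W(\mathbf x_N)}{\lambda_N},\qquad \mathcal V(\Omega)+\Delta\le\liminf\frac{V(\mathbf x_N)}{\lambda_N}.$$

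*Proof.* Choose $d_N$ so that $\lambda_N\|d_N\omega_{\mathbf x_N}\|_H^2=1$. Then $\|d_N\omega_{\mathbf x_N}\|^2\le W(\mathbf x_N)/\lambda_N$. Pass to a subsequence along which these norms and all coefficients converge. Lemma A.1 gives $\|\Omega\|_\rho=1$ and $\Delta\ge0$. In particular, we may take $p_0=1$.

Fix $m$. The functions $f_i=\sqrt{\lambda_N}\,d_Np_i(y_N)\omega_{\mathbf x_N}$, $0\le i\le m$, lie in $H_{\mathbf x_N}$. By Lemma A.1 and polarization, their Gram matrix $\Gamma_N$ in $H$ tends to the identity. Orthonormalizing them gives

$$V(\mathbf x_N)\ge\|\Gamma_N\|^{-1}\sum_{i\le m}\|f_i\|^2 .$$

Divide by $\lambda_N$. The term $i=0$ tends to $\|\Omega\|_{\mathbb T}^2+\Delta$, and part 3 of Lemma A.1 applies to the others. Now let $m\to\infty$. ∎

We next evaluate $\mathcal V$. For $\Omega=1$, the orthonormal functions are $1$ and $(\zeta^m+\zeta^{-m})/\sqrt{t^m+t^{-m}}$ for $m\ge1$. The sum of their squares on the unit circle is

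$$Q(\theta)=1+\sum_{m\ge1}\frac{4\cos^2m\theta}{t^m+t^{-m}} .$$

Appendix D shows that

$$\log Q(\theta)=\log\psi(t)^2+2\sum_{n\ge1}\frac{t^n(1-t^n)^2}{n(1-t^{4n})}\cos2n\theta . \tag{5}$$

For an even integrable function $g$ with Fourier series $\sum_{m\ge0}g_m\cos m\theta$, put

$$Sg=\sum_{m\ge0}\frac{2g_m\cos m\theta}{\rho^m+\rho^{-m}} .$$

The map $S$ preserves means and is continuous from $L^1$ to $L^\infty$. Define

$$U_\Omega=\log|\Omega(e^{i\theta})|-S\big[\log|\Omega(\rho e^{i\theta})|\big].$$

Both logarithms are integrable, since $0\ne\Omega\in H^2$.

**Lemma A.3.** *We have $\mathcal V(\Omega)\ge\langle Qe^{2U_\Omega}\rangle$, with equality if $\Omega$ has no zeros on $|\zeta|=\rho$.*

*Proof.* By monotone convergence and the Cauchy–Schwarz inequality,

$$\mathcal V(\Omega)=\Big\langle|\Omega(e^{i\theta})|^2\sum_ip_i(2\cos\theta)^2\Big\rangle,\qquad \sum_ip_i(2\cos\theta)^2=\sup_{p\ne0}\frac{p(2\cos\theta)^2}{\|\Omega p(y)\|_\rho^2}.$$

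Consider this supremum with $|\Omega(\rho e^{i\theta})|^2$ replaced by a positive, even, real-analytic weight $w$. For $w=1$ it equals $Q$. In general, write $\frac12\log w=\sum g_m\cos m\theta$ and set

$$D(\zeta)=\exp\sum_{m\ge0}g_m\frac{\zeta^m+\zeta^{-m}}{\rho^m+\rho^{-m}} .$$

Then $|D|^2=w$ on $|\zeta|=\rho$, and $D^2=e^{S\log w}$ on $|\zeta|=1$. Both $D$ and $1/D$ are uniform limits, on $\rho\le|\zeta|\le1$, of real polynomials in $y$. Replacing $p$ by $pD$ therefore shows that the supremum equals $Qe^{-S\log w}$. This proves the case of equality.

In general, take $w=|\Omega(\rho e^{i\theta})|^2+\varepsilon$, which can only decrease the supremum. As $\varepsilon\downarrow0$, $\log w$ converges in $L^1$, and the inequality follows. ∎

**Lemma A.4.** *We have $\mathcal V(\Omega)\ge\psi(t)^2$, with equality exactly for the multiples of $\Omega_t$.*

*Proof.* Factor $\Omega$ into inner and outer parts. The logarithm of the modulus of the outer part has the same mean on both circles. Hence $\langle U_\Omega\rangle=-\langle\log|\Omega_{\rm in}(\rho e^{i\theta})|\rangle\ge0$, with equality exactly when $\Omega$ is outer. Lemma A.3, Jensen's inequality and (5) give

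$$\mathcal V(\Omega)\ge\exp\langle\log Q+2U_\Omega\rangle\ge\psi(t)^2 .$$

Equality holds if and only if $\Omega$ is outer and $\log Q+2U_\Omega$ is constant almost everywhere.

For outer $\Omega$, write $\pm\Omega=\exp\sum\gamma_m\zeta^m$ with real $\gamma_m$. The $m$th cosine coefficient of $U_\Omega$ is

$$\gamma_m\Big(1-\frac{2\rho^m}{\rho^m+\rho^{-m}}\Big)=\gamma_m\frac{1-t^m}{1+t^m}.$$

By (5), constancy means that $\gamma_m=0$ for odd $m$ and that, for $n\ge1$,

$$\gamma_{2n}=-\frac{t^n(1-t^n)^2}{n(1-t^{4n})}\cdot\frac{1+t^{2n}}{1-t^{2n}}=-\frac{t^n}{n(1+t^n)^2}.$$

These are the coefficients in (4). ∎

## Appendix B. Designs with a prescribed limiting symbol

An upper bound on IVAR must control the aliasing of all the higher eigenfunctions. We begin with a bound on their growth.

**Lemma B.1.** *For each $\tau>1$ there are $\eta>0$, $n_0$ and $C$ with the following property. If $n\ge n_0$ and $|y_m(x)|\le2+\eta$ for all $m\ge n$, then*

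$$\phi_{n+k}(x)^2\le C\tau^k\big(\phi_n(x)^2+\phi_{n-1}(x)^2\big)\qquad(k\ge0).$$

*Proof.* Let $M(u)=\begin{pmatrix}u&-1\\1&0\end{pmatrix}$ with $u\in[-2,2]$. Up to sign, the entries of $M(u)^L$ are Chebyshev polynomials of the second kind in $u/2$, so $\|M(u)^L\|\le2L+2$. Choose $L$ with $(2L+3)^2\le\tau^L$.

By (1), $(\phi_m,\phi_{m-1})$ is mapped to $(\phi_{m+1},\phi_m)$ by $M(y_m(x))$ with its first row multiplied by $a_m/a_{m+1}$. If $\eta$ is small and $n_0$ is large, (A1) shows that any product of $L$ consecutive such matrices lies within distance $1$ of $M(u)^L$ for some $u\in[-2,2]$. Its norm is therefore at most $\tau^{L/2}$. Split the $k$ steps into blocks of length $L$ and a bounded remainder. ∎

From now on, fix $\tau>1$ with $\tau s<1$. Together with (2) and (A1), the lemma gives $Z_n\subset\mathcal X$ for every $n$.

**Proposition B.2.** *Let $\Omega$ be an even real polynomial of degree $2r$, with $\Omega(0)=1$ and no zeros in $|\zeta|\le1$. There are $\alpha_1,\dots,\alpha_r>0$, depending only on $\Omega$, such that for large $N$ the eigenvalues of $\mathbf J_N^\alpha$ form a design $\mathbf x_N\subset\bigcup_nZ_n$, and*

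$$\frac{V(\mathbf x_N)}{\lambda_N}\to\mathcal V(\Omega),\qquad \frac{W(\mathbf x_N)}{\lambda_N}\to\sup_{0\ne F\in\mathcal M_\Omega}\frac{\|F\|_{\mathbb T}^2}{\|F\|_\rho^2}.$$

*Proof.* **Step 1: the multipliers.** Let $q_n$ be the orthonormal polynomials, in $y=2\cos\theta$, of the probability measure proportional to $\sin^2\theta\,|\Omega(e^{i\theta})|^{-2}d\theta$ on $(0,\pi)$. This measure is symmetric in $y$, so $yq_n=\alpha_{n+1}q_{n+1}+\alpha_nq_{n-1}$. Set $\alpha_0=1$ and $q_{-1}=0$. The Bernstein–Szegő formula [16, Theorem 2.6] states that, for a constant $\kappa>0$,

$$q_n(y)=\kappa\,\frac{\zeta^{-n-1}\Omega(\zeta)-\zeta^{n+1}\Omega(1/\zeta)}{\zeta^{-1}-\zeta}\qquad(n\ge r).$$

These polynomials all have leading coefficient $\kappa$. Hence $\alpha_n=1$ for $n>r$.

Put $v_j=\zeta^j$ for $j>r$, and define $v_r,\dots,v_0$ by

$$yv_j=\alpha_{j-1}v_{j-1}+\alpha_jv_{j+1}\qquad(j\ge1).$$

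The two recurrences show that $\alpha_j(v_jq_j-v_{j+1}q_{j-1})$ is independent of $j\ge0$. Evaluating it for $j>r$ gives

$$\alpha_j(v_jq_j-v_{j+1}q_{j-1})=\kappa\Omega . \tag{6}$$

Taking $j=0$ yields $v_0=\kappa\Omega$. Since $\Omega(1)>0$ and $q_j(2)>0$, downward induction in (6) gives $v_j(1)>0$ for all $j\ge0$.

**Step 2: the nodal polynomial.** Let $\tilde\phi_n$ be generated by (1), with $a_{N-j}$ replaced by $\alpha_ja_{N-j}$ for $1\le j\le r$. The eigenvalues $x_i$ of $\mathbf J_N^\alpha$ are real and simple, and they are the zeros of $\tilde\phi_N$.

We have $\tilde\phi_n=\phi_n$ for $n<N-r$. For $0\le j\le r$, the recurrence expresses $\tilde\phi_{N-j}$ as a combination of $\phi_{N-2r},\dots,\phi_{N-j}$, with top coefficient $1/(\alpha_j\cdots\alpha_r)$. By (A1), $\sigma_N\tilde\phi_{N-j}\to v_j$.

The change of basis between $(\phi_n)_{n<N}$ and $(\tilde\phi_n)_{n<N}$ is thus the identity outside a block of fixed size, and that block has an invertible limit. The Gauss rule of $\mathbf J_N^\alpha$ has positive weights $w_i$ and makes $(\tilde\phi_n)_{n<N}$ orthonormal. Therefore, uniformly for large $N$,

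$$C^{-1}\|p\|^2\le\sum_iw_ip(x_i)^2\le C\|p\|^2\qquad(\deg p<N). \tag{7}$$

**Step 3: location of the nodes.** Choose $L_N\to\infty$ so slowly that $a_{N+k}/a_N\to1$ and $(b_{N+k}-b_N)/a_N\to0$ uniformly for $|k|\le L_N$. Let $z_N=\max Z_{N+L_N}$. Then $\limsup y_N(z_N)\le2$.

The numbers $u_k=\phi_{N+k}(z_N)/\phi_N(z_N)$ are positive for $-N\le k<L_N$. By (1), $u_{k+1}+u_{k-1}\le(2+o(1))u_k$ for each fixed $k$. Hence each $u_k$ stays bounded as $N\to\infty$. Every subsequential limit is a nonnegative concave sequence on $\mathbb Z$, and so is constant. Thus $u_k\to1$.

It follows that $\tilde\phi_{N-j}(z_N)/\phi_N(z_N)\to v_j(1)>0$. For large $N$, then, $\tilde\phi_n(z_N)>0$ for all $n\le N$. These values are positive multiples of the leading principal minors of $z_N\mathbf I-\mathbf J_N^\alpha$, so every $x_i<z_N$. The reflection $x\mapsto-x$ handles the other endpoint. We conclude that $\mathbf x_N\subset Z_{N+L_N}$, and hence

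$$\sup_{m\ge N-1}\max_i|y_m(x_i)|\le2+o(1).$$

Here we use (A1) for $m\ge N+L_N$, and the choice of $L_N$ for smaller $m$.

Let $\mathcal I$ denote polynomial interpolation at $\mathbf x_N$. Lemma B.1 and both sides of (7) give, uniformly for large $N$ and all $k\ge0$,

$$\|\mathcal I\phi_{N+k}\|^2\le C\tau^k\sum_iw_i\big(\phi_{N-1}(x_i)^2+\phi_{N-2}(x_i)^2\big)\le C'\tau^k . \tag{8}$$

**Step 4: convergence of the posterior.** Put $g_{N,k}=\phi_{N+k}-\mathcal I\phi_{N+k}$. This is the unique combination of $\tilde\phi_N,y_N\tilde\phi_N,\dots,y_N^k\tilde\phi_N$ whose coefficients on $\phi_N,\dots,\phi_{N+k}$ are $0,\dots,0,1$. The triangular system defining it converges to one with diagonal entries $\kappa$. For fixed $k$, only a fixed finite set of powers of $\zeta$ occurs in $\sigma_Ng_{N,k}$. So $\sigma_Ng_{N,k}$ converges in norm to some $R_k\in\mathcal M_\Omega$, equal to $\zeta^{-k}$ plus strictly positive powers of $\zeta$. The $R_k$ span $\mathcal M_\Omega$.

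Define operators $E_N:\ell^2\to L^2(\mathbb T)$ and $B_N:\ell^2\to\ell^2$ whose $k$th columns are, respectively,

$$\sqrt{\lambda_{N+k}/\lambda_N}\;\sigma_Ng_{N,k}\qquad\text{and}\qquad\Big(\sqrt{\lambda_{N+k}/\lambda_{N-j}}\int g_{N,k}\,\phi_{N-j}\,d\mu\Big)_{1\le j\le N},$$

the latter padded with zeros. Each column converges. By (2) and (8), its squared norm is at most $C(\tau s)^k$. Hence $E_N\to E$ and $B_N\to B$ in Hilbert–Schmidt norm, and the $k$th column of $E$ is $t^{k/2}R_k$.

Write $f\in H$ as $f_-+f_+$, where $f_-$ collects the terms of degree below $N$. Then $f\in H_{\mathbf x_N}$ exactly when $f_-=-\mathcal If_+$. Since $\mathcal I$ is continuous on $H$, the elements of $H_{\mathbf x_N}$ are exactly the sums $f=\sum_ku_k\sqrt{\lambda_{N+k}}\,g_{N,k}$ with $u\in\ell^2$. For these,

$$\|f\|_H^2=\|u\|^2+\|B_Nu\|^2,\qquad\|f\|^2=\lambda_N\|E_Nu\|_{\mathbb T}^2 .$$

Thus $V(\mathbf x_N)/\lambda_N$ and $W(\mathbf x_N)/\lambda_N$ are the squared Hilbert–Schmidt and operator norms of $E_N(I+B_N^*B_N)^{-1/2}$. They converge to those of $E(I+B^*B)^{-1/2}$.

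Finally, $E$ maps the finitely supported sequences onto $\mathcal M_\Omega$, and for them $\|Eu\|_\rho^2=\|u\|^2+\|Bu\|^2$. These sequences are dense in $\ell^2$, so the two limits are the ones stated. ∎

## Appendix C. Proofs of the theorems

**Proof of Theorems 1 and 2.** Lemmas A.2 and A.4 show that $\liminf V(\mathbf x_N)/\lambda_N\ge\psi(t)^2$ for every sequence of designs.

For the upper bound, consider the Taylor polynomials $\Omega^{(m)}$ of $\Omega_t$. They are even and converge uniformly on the closed unit disk, so for large $m$ they have no zeros there. The functions $U_{\Omega^{(m)}}$ also converge uniformly, and Lemmas A.3 and A.4 give $\mathcal V(\Omega^{(m)})\to\psi(t)^2$. Proposition B.2 now proves both the limit in Theorem 1 and Theorem 2.

Let $\mathbf x_N$ be asymptotically IVAR-optimal, and apply Lemma A.2 to an arbitrary subsequence. We obtain $\mathcal V(\Omega)+\Delta\le\psi(t)^2$. By Lemma A.4, $\Delta=0$ and $\Omega=d\,\Omega_t$ for some $d\ne0$. Convergence of the coefficients and of the norms gives $d_N\Omega_{\mathbf x_N}\to d\,\Omega_t$ in $H^2$. The constant terms give $d_N\to d$. So every subsequence has a further subsequence along which $\Omega_{\mathbf x_N}\to\Omega_t$. ∎

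**Proof of Theorem 3.** Take $\Omega=1$ in Proposition B.2, so that $\mathbf x_N=\mathbf g_N$. Then $R_0=1$ and $R_k=\zeta^k+\zeta^{-k}$ for $k\ge1$. These functions are orthogonal for both norms, and the ratios $\|R_k\|_{\mathbb T}^2/\|R_k\|_\rho^2$ are $1$ and $2/(t^k+t^{-k})$. The sum of the ratios is $G(t)$ and their maximum is $1$. Lemma A.4 gives $G(t)>\psi(t)^2$. The pseudospectral error is

$$\sum_{k\ge0}\lambda_{N+k}\|g_{N,k}\|^2=\lambda_N\|E_N\|_{\rm HS}^2\sim\lambda_N\Big(1+2\sum_{k\ge1}t^k\Big).$$

In Lemma A.2 we have $\|\Omega\|_{\mathbb T}\ge\|\Omega\|_\rho=1$, with equality only for constant $\Omega$. This gives $\liminf W_N^*/\lambda_N\ge1$. If $W(\mathbf x_N)\sim\lambda_N$, it forces $\Delta=0$ and $\Omega=1$. Convergence of the symbols follows as before. ∎

**Proof of Theorem 5.** Put $x=2\sqrt N\cos\theta$ and

$$T_Nf(\theta)=(\pi\sqrt N\sin\theta)^{1/2}(2\pi)^{-1/4}e^{-x^2/4}f(x),$$

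so that $\int_0^\pi(T_Nf)^2d\theta\le\frac\pi2\|f\|^2$. Fix a compact interval $A\subset(0,\pi)$. The Plancherel–Rotach formula [16, Theorem 8.22.9] gives, uniformly on $A$ for each fixed $j$,

$$T_N\phi_{N-j}=\sin(\Theta_N-j\theta)+o(1),\qquad\Theta_N=N(\theta-\sin\theta\cos\theta)+\tfrac\theta2+\tfrac\pi4 .$$

(For degree $\nu-\frac12$, the phase in that formula is $\nu(\vartheta-\sin\vartheta\cos\vartheta)+\pi/4$, where $x=2\sqrt\nu\cos\vartheta$. Its derivative in $\nu$ at fixed $x$ is $\vartheta$.)

Apply this to finitely many terms of $\omega_{\mathbf x_N}$, and use the $H^2$ convergence in Theorem 1 to bound the rest. Since $\arg\Omega_t(e^{-i\theta})=\pi\delta_t(\theta)$, we obtain

$$\int_A\Big(T_N\omega_{\mathbf x_N}-|\Omega_t(e^{i\theta})|\sin(\Theta_N+\pi\delta_t)\Big)^2d\theta\to0 . \tag{9}$$

For $\theta_i\in A$, the case $j=0$ gives $\Theta_N(\theta_i)\in\pi\mathbb Z+o(1)$. At $x=\xi_i+uh_i$ with $u$ bounded, the sine in (9) therefore equals $\pm\sin\pi(\delta_t(\theta_i)-u)+o(1)$.

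We may assume $\varepsilon<1/4$. Suppose $\omega_{\mathbf x_N}$ has no zero with $|u-\delta_t(\theta_i)|\le\varepsilon$. Then its sign is opposite to that of this limiting sine on half of the interval. The interval contributes at least $c/N$ to (9), where $c>0$ depends only on $\varepsilon$, $A$ and $t$. These intervals are disjoint for large $N$, and all but $O(1)$ of them lie in $A$. So there are only $o(N)$ such indices. By the formula for $\Theta_N$, the proportion of nodes outside $A$ can be made arbitrarily small by enlarging $A$.

It remains to bound $\delta_t$. With $t=e^{-\beta}$, the product expansion of $\cosh$ gives

$$\frac{4t^n}{(1+t^n)^2}=\prod_{k\ge1}\Big(1+\frac{n^2\beta^2}{(2k-1)^2\pi^2}\Big)^{-2}=\mathbb E\,e^{-4n^2Y},$$

where $Y>0$ is a convergent sum of independent exponential variables. Hence $\delta_t$ is an average, over the time $Y$, of the solution of the heat equation on $(0,\pi/2)$ with zero boundary values and initial value

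$$\frac1{4\pi}\sum_{n\ge1}\frac{\sin2n\theta}{n}=\frac18-\frac{\theta}{4\pi}.$$

The maximum principle gives $0<\delta_t<1/8$. The antisymmetry is clear from the series. ∎

## Appendix D. Derivation of Equation (5)

This is a classical type of elliptic function identity; we include a proof for completeness. With $z=e^{2i\theta}$, we have $Q=F(1)+F(z)$, where

$$F(z)=\sum_{m\in\mathbb Z}\frac{z^m}{t^m+t^{-m}}=\frac12+\sum_{j\ge0}(-1)^j\big[f(t^{2j+1}z)+f(t^{2j+1}/z)\big],\qquad f(u)=\frac u{1-u}.$$

The second expression continues $F$ to $\mathbb C\setminus\{0\}$, with simple poles at the odd powers of $t$. Clearly $F(1/z)=F(z)$, and $f(u)+f(1/u)=-1$ gives $F(t^2z)=-F(z)$.

Thus $Q$ is invariant under $z\mapsto t^4z$ and under $z\mapsto t^4/z$, and it vanishes at $z=t^2$. The second invariance forces its derivative to vanish there too.

Write $(a;q)=\prod_{j\ge0}(1-aq^j)$ and

$$P(z)=\frac{(t^2z;t^4)^2\,(t^2/z;t^4)^2}{(tz;t^2)\,(t/z;t^2)} .$$

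Under $z\mapsto t^4z$, the numerator and denominator are both multiplied by $t^{-4}z^{-2}$. The zeros of $P$ are double zeros at $t^{4j+2}$, $j\in\mathbb Z$, and its poles are simple poles at the odd powers of $t$. Hence $Q/P$ is holomorphic on $\mathbb C\setminus\{0\}$ and invariant under $z\mapsto t^4z$. It is therefore bounded, and so constant.

As $z\to1/t$, we have $(1-tz)Q\to1$, while $(1-tz)P\to(t;t^2)^2/(t^2;t^2)^2=\psi(t)^{-2}$ by (3). So $Q=\psi(t)^2P$. Expanding the logarithm of each factor gives

$$\log P=\sum_{n\ge1}\frac{2\cos2n\theta}{n}\Big(\frac{t^n}{1-t^{2n}}-\frac{2t^{2n}}{1-t^{4n}}\Big),$$

which yields (5). ∎
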